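\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\step}{\par\medskip\noindent$\bullet$ }

\title{Top-$k$ Norms and a Sharp Threshold for Sparse Recovery\\
under the Randomized Exponential Time Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The level sets of the $\ell_0$ pseudonorm can be described by differences of two norms, which provides many nonconvex competitors to $\ell_1$ minimization. We ask whether an efficient method can recover sparse vectors from worse conditioned matrices than $\ell_1$ minimization does. Let $\rho_+(s)$ and $\rho_-(s)$ be the extreme $s$-sparse eigenvalues of $A^\top A$, and let $t\geq2$ be an integer. Minimizing the $\ell_1$ norm recovers every $k$-sparse vector $x$ from $Ax$ when $\rho_+((t-1)k)/\rho_-(tk)<4t-3$. Assuming the randomized Exponential Time Hypothesis, we prove that no polynomial-time algorithm has this worst-case guarantee with any larger constant. Under the same hypothesis, recovery is intractable for matrices with restricted isometry constant $\delta_{2k}\leq0.745$, whereas $\ell_1$ minimization succeeds for $\delta_{2k}<0.707$. The proof rests on the construction of subspaces that hide a single sparse direction, on whose orthogonal complement the Euclidean top-$k$ norm is uniformly small.
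\end{abstract}

\section{Introduction}

A vector $x\in\RR^d$ is \emph{$k$-sparse} if the number $\ell_0(x)$ of its nonzero entries is at most~$k$. Chancelier and De Lara~\cite{CD} showed that every orthant-strictly monotonic norm expresses this constraint as the equality between itself and its generalized top-$k$ norm. One motivation was to enlarge the family of difference of convex (DC) methods for sparse optimization~\cite{GTT}; convex penalties built from the same source norms are studied in~\cite{CDDP}. Given this freedom, one would like to know how much can be gained over the $\ell_1$ norm by a method that runs in polynomial time.

We study this question for the recovery of a $k$-sparse vector $x$ from $A$ and $Ax$. Classical guarantees for the $\ell_1$ norm bound a ratio of sparse eigenvalues~\cite{CRT,BRT,Zhang}, or the restricted isometry constant. The condition $\delta_{2k}<1/\sqrt2$ is sharp for $\ell_1$ minimization~\cite{CZ,DG}, and the $\ell_1$ norm is optimal among coercive convex regularizers for certain criteria based on restricted isometry~\cite{TGV}. These results do not limit other algorithms, and $x$ is determined by $Ax$ as soon as $\delta_{2k}<1$.

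Sparse regression is hard when no conditioning is assumed~\cite{Nat,FKT}. Conditional lower bounds for noisy regression with poorly conditioned designs are given in~\cite{ZWJ,GVV}, and lower bounds derived from average-case hypotheses on negatively spiked models in~\cite{KKMR,BDT}. Certifying restricted isometry is also hard~\cite{Weed}, but this is a different task from recovering $x$ when the property is promised. To our knowledge, no sharp computational threshold was known for noiseless recovery from well conditioned matrices.

We obtain such a threshold, assuming the randomized Exponential Time Hypothesis (Theorem~\ref{th:main}). In its simplest case, it reads as follows: recovery under the promise $\rho_+(k)\leq\kappa\rho_-(2k)$ is a linear program if $\kappa<5$, and has no polynomial-time algorithm if $\kappa>5$. The negative statement concerns worst-case matrices. It applies to all polynomial-time algorithms, hence to all polynomial-time DC methods, even if the source norm is chosen as a function of~$A$.

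The proof has three parts. First, we encode a Boolean formula with $n$ variables by a permutation of $N$ points, where $N/n$ is arbitrarily small. Second, we attach a $0/1$ vector of dimension $2^{O(N)}$ to each permutation, in such a way that the solution gives the sparsest one, and we write linear equations satisfied by all these vectors. The main work is to show that the equations admit no other approximately sparse direction. Third, we append one constant row to the equations, and a suitable weight on this row produces the threshold exactly.

Several ingredients come from elsewhere. The positive result is the averaging argument of Cai and Zhang~\cite{CZ}, applied to a condition of the type used in~\cite{Zhang}. The permutation problem is a variant of Shamir's permuted kernel problem~\cite{Shamir}, and our grouping and coloring of variables follows~\cite{Cygan}. Reductions of subexponential size were used for the related $2\to4$ norm in~\cite{Barak}. Our equations are inspired by the link between self-dual codes and Clifford invariants~\cite{NRS}, and their analysis by the use of additive combinatorics in low-degree testing~\cite{Sam}. Hiding a sparse vector as a negative spike is the idea behind~\cite{KKMR,BDT}.

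In Sect.~\ref{sec:threshold}, we state the results and reduce them to a theorem on top-$k$ norms of subspaces. Sect.~\ref{sec:perm} passes from formulas to permutations. Sect.~\ref{sec:selfdual} describes the sparse parts of a class of invariant functions. In Sect.~\ref{sec:construction}, we build the subspaces and complete the proof.

\section{Sparse eigenvalues, top-$k$ norms and sparse recovery}
\label{sec:threshold}

We fix notation in~\S\ref{ss:background} and state the results in~\S\ref{ss:statement}. The two sides of the threshold are treated in~\S\ref{ss:below} and~\S\ref{ss:above}.

\subsection{Background on sparse recovery}
\label{ss:background}

We write $\norm{\cdot}$ for the Euclidean norm, $\circ$ for the entrywise product, and $z_S$ for the vector equal to $z$ on $S$ and to $0$ elsewhere. The Euclidean \emph{top-$k$ norm} is
\[
\norm{z}_{(k)}=\max_{|S|\leq k}\norm{z_S},
\qquad\text{so that}\qquad
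\ell_0(z)\leq k\iff\norm{z}=\norm{z}_{(k)} .
\]
For a matrix $A$, the \emph{sparse eigenvalues} $\rho_+(s)$ and $\rho_-(s)$ are the maximum and the minimum of $\norm{Az}^2$ over $s$-sparse unit vectors. The \emph{restricted isometry constant} is $\delta_s=\max\{\rho_+(s)-1,\,1-\rho_-(s)\}$.

An instance of \emph{sparse recovery} consists of an integer $k$, a rational matrix $A$ with $\rho_-(2k)>0$, and the vector $Ax$, where $x$ is rational and $k$-sparse. The task is to output $x$. We say that sparse recovery is \emph{tractable} under a given promise on $(A,k)$ if a randomized algorithm solves every instance satisfying the promise, with probability at least $2/3$, in time polynomial in the bit length of the input.

The \emph{randomized Exponential Time Hypothesis} (rETH) asserts that, for some $s>0$, no bounded-error randomized algorithm decides 3-SAT with $n$ variables in time $O(2^{sn})$.

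\subsection{Statement of the results}
\label{ss:statement}

\begin{theorem}
\label{th:main}
Fix an integer $t\geq2$ and a real number $\kappa$, and consider the promise
\begin{equation}
\rho_+\bigl((t-1)k\bigr)\leq\kappa\,\rho_-(tk).
\label{eq:promise}
\end{equation}
\begin{enumerate}
\item If $\kappa<4t-3$, then $\ell_1$ minimization solves sparse recovery under~\eqref{eq:promise}.
\item If $\kappa>4t-3$ and rETH holds, then sparse recovery under~\eqref{eq:promise} is not tractable.
\item Put $m_t=\sqrt{1-1/t}$. If $\bar\delta>(1+m_t)/(3-m_t)$ and rETH holds, then sparse recovery under the promise $\delta_{tk}\leq\bar\delta$ is not tractable.
\end{enumerate}
For any fixed integer $C$, Items~2 and~3 remain true with the additional promises $x\in\{0,1\}^d$ and $\rho_-(Ck)>0$.
\end{theorem}

For comparison with Item~3, $\ell_1$ minimization succeeds when $\delta_{tk}<m_t$~\cite{CZ}. Expressed through the ratio $\rho_+(tk)/\rho_-(tk)$, the two bounds are $(1+m_t)/(1-m_t)$ and $2/(1-m_t)$. They differ by exactly~$1$, and both are equivalent to $4t$ as $t\to\infty$.

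\begin{corollary}
\label{cor:level}
Assume rETH, and fix $\varepsilon\in(0,1)$ and an integer $C\geq2$. The recovery of $k$-sparse vectors is not tractable under the promise that $\rho_-(Ck)>0$ and that $\ell_1$ minimization recovers all $\lfloor(1-\varepsilon)k\rfloor$-sparse vectors.
\end{corollary}

The negative statements come from subspaces of the following kind.

\begin{definition}
Let $V$ be a subspace of $\RR^d$, let $x\in V\cap\{0,1\}^d$ be nonzero, and let $k=\ell_0(x)$. We say that $V$ \emph{$(C,\varepsilon)$-isolates} $x$ if
\[
\norm{f}_{(Ck)}\leq\varepsilon\norm{f}
\qquad\text{for all } f\in V\text{ such that }\scal{f}{x}=0 .
\]
\end{definition}

The difference of norms $\norm{\cdot}-\norm{\cdot}_{(k)}$ then vanishes at $x$, and is nearly as large as it can be on $V\cap x^\perp$. The next theorem is proved in~\S\ref{ss:end}.

\begin{theorem}
\label{th:isolate}
Assume rETH, and fix an integer $C\geq1$ and $\varepsilon\in(0,1)$. No randomized polynomial-time algorithm, given $k$ and a rational basis of $V$, finds $x$ with probability at least $2/3$ whenever $V$ $(C,\varepsilon)$-isolates a vector $x$ with $\ell_0(x)=k$.
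\end{theorem}

\subsection{Below the threshold}
\label{ss:below}

Item~1 of Theorem~\ref{th:main} is the case $l=(t-1)k$ of the following variant of~\cite{CZ}.

\begin{proposition}
\label{pr:l1}
Let $k,l\geq1$. If $\rho_+(l)<(1+4l/k)\rho_-(k+l)$, then every $k$-sparse vector $x$ is the unique minimizer of $\norm{z}_1$ subject to $Az=Ax$.
\end{proposition}

\begin{proof}
Otherwise, there are $f\in\ker A$ and a set $S$ with $|S|\leq k$, $f_S\neq0$ and $\norm{f-f_S}_1\leq\norm{f_S}_1$. Put $\alpha=\norm{f_S}_1/l$. The number $m$ of entries of $f-f_S$ with modulus larger than $\alpha$ is less than~$l$. Let $w$ consist of these entries and of those of $f_S$. Then $\norm{f-w}_\infty\leq\alpha$ and $\norm{f-w}_1\leq(l-m)\alpha$.

The polytope defined by these two inequalities has $(l-m)$-sparse vertices. Hence $f-w=\EE z$, where $z$ is a random $(l-m)$-sparse vector, with support disjoint from that of $w$, and with $\norm{z}^2\leq l\alpha^2\leq(k/l)\norm{w}^2$. Since $A\,\EE z=-Aw$, we get
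\[
\rho_-(k+l)\Bigl(\norm{w}^2+\tfrac14\EE\norm{z}^2\Bigr)
\leq\EE\norm{A(w+z/2)}^2=\tfrac14\EE\norm{Az}^2
\leq\tfrac14\rho_+(l)\,\EE\norm{z}^2 .
\]
This gives $\rho_+(l)\geq(1+4l/k)\rho_-(k+l)$, a contradiction.
\end{proof}

\subsection{Above the threshold}
\label{ss:above}

\begin{lemma}
\label{le:matrix}
Suppose that $V$ $(C,\varepsilon)$-isolates $x$, and let $\gamma>0$. Let $A$ be the matrix of the orthogonal projection onto $V^\perp$, with the row $\sqrt{\gamma/k}\,\one^\top$ appended. Then $\rho_+(l)\leq1+\gamma l/k$ for all $l$. For every integer $t$ with $2\leq t\leq C$, we have $\rho_-(tk)\geq1-m-\varepsilon^2$, where $m\in(0,1)$ solves
\begin{equation}
m^2+(\gamma t-1)m-\gamma(t-1)=0 .
\label{eq:m}
\end{equation}
\end{lemma}

\begin{proof}
The upper bound is the Cauchy--Schwarz inequality. The root $m$ exists because the left-hand side of~\eqref{eq:m} is negative at $0$ and equals $\gamma$ at~$1$.

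Let $z$ be $tk$-sparse. Its projection onto $V\cap x^\perp$ has norm at most $\varepsilon\norm{z}$. With $\alpha=\scal{z}{x}/\sqrt k$ and $\beta=\scal{z}{\one-x}/\sqrt k$, we therefore have
\[
\norm{Az}^2\geq(1-\varepsilon^2)\norm{z}^2-\alpha^2+\gamma(\alpha+\beta)^2 .
\]
Let $sk$ be the number of nonzero entries of $z$ in the support of $x$. If $s=0$, then $\alpha=0$ and we are done. If $0<s\leq1$, then $\norm{z}^2\geq\alpha^2/s+\beta^2/(t-s)$, and it suffices to show that
\[
\begin{pmatrix}m/s-1+\gamma&\gamma\\ \gamma&m/(t-s)+\gamma\end{pmatrix}
\]
is positive semidefinite. Its last entry is positive. Its determinant, multiplied by $s(t-s)$, equals $m^2+(\gamma t-s)m-\gamma s(t-s)$. As $t\geq2$, this expression decreases with $s\in[0,1]$, and it vanishes at $s=1$ by~\eqref{eq:m}.
\end{proof}

\begin{proof}[Proof of Items~2 and~3 of Theorem~\ref{th:main}, from Theorem~\ref{th:isolate}]
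We may suppose that $C\geq t$. For the matrix of Lemma~\ref{le:matrix}, the vector $Ax=(0,\ldots,0,\sqrt{\gamma k})$ is known without knowing~$x$.

\step For $\gamma=2/(2t-1)$, we have $m=(2t-2)/(2t-1)$. Hence
\[
\rho_+\bigl((t-1)k\bigr)\leq\frac{4t-3}{2t-1},
\qquad
\rho_-(tk)\geq\frac1{2t-1}-\varepsilon^2 ,
\]
and~\eqref{eq:promise} holds strictly when $\varepsilon$ is small.

\step For $\gamma=1/t$, we have $m=m_t$, so that $\rho_+(tk)\leq2$ and $\rho_-(tk)\geq1-m_t-\varepsilon^2$. When $\varepsilon$ is small, a fixed rational multiple of $A$ satisfies $\delta_{tk}<\bar\delta$.
\medskip

In both cases, the lemma applied at order $C$ gives $\rho_-(Ck)>0$ for small $\varepsilon$. By continuity in $\gamma$, we can replace $\sqrt{\gamma/k}$ by a rational number with $O(\log(2k))$ bits. The instance is then computed from $V$ and $k$ in polynomial time, and a recovery algorithm would contradict Theorem~\ref{th:isolate}.
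\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:level}]
Take $t=2$ and $\kappa=5+\varepsilon$ in Item~2. For $1\leq k'\leq(1-\varepsilon)k$, the promise gives $\rho_+(k)<(1+4k/k')\rho_-(k'+k)$, so that Proposition~\ref{pr:l1} applies to $k'$-sparse vectors.
\end{proof}

\section{From Boolean formulas to permutations}
\label{sec:perm}

In~\S\ref{ss:pk}, we encode a formula by a short permutation. In~\S\ref{ss:rank}, we characterize the solution by a minimal dimension. Throughout, $p$ is a prime and $\FF=\FF_p$.

\subsection{Permuted kernel instances}
\label{ss:pk}

\begin{definition}
A \emph{permuted kernel instance} of length $N$ and width $D$ consists of a partition of $\{1,\ldots,N\}$ into \emph{blocks}, a matrix $H$ over $\FF$ with $N$ columns and at most $N$ rows, and a matrix $\Psi\in\FF^{N\times D}$. Let $\Pi$ be the group of permutations that preserve each block. For $\pi\in\Pi$, let $\Psi_\pi$ be the matrix whose row $i$ is row $\pi(i)$ of $\Psi$. A \emph{solution} is a permutation $\pi\in\Pi$ such that $H\Psi_\pi=0$.
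\end{definition}

\begin{proposition}
\label{pr:pk}
Fix positive integers $\Delta$ and $W$, and put $D=3\Delta W^3$. There is a randomized polynomial-time algorithm that, given a 3-CNF formula with $n$ variables, each in at most $\Delta$ clauses, either fails or outputs an instance of width $D$ and length $N\leq(1+\Delta)n/W+2$. Any solution yields a satisfying assignment in polynomial time. If the formula has exactly one satisfying assignment, then the output has exactly one solution with probability at least
\[
(N+1)^{-O_D(1)}\,(1+D)^{-N}.
\]
\end{proposition}

\begin{proof}
\step We first encode assignments by matrices. Split the variables, and also the clauses, into as few groups of size at most $W$ as possible. These groups are the $N$ \emph{positions}. A variable group is \emph{adjacent} to a clause group if one of its variables occurs there. Color the variable groups greedily, with $3\Delta W^2$ colors, so that groups adjacent to a common clause group have distinct colors. Reserve one slot of $W$ coordinates of $\FF^D$ for each color.

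We give each position $i$ a list $\Omega_i\subset\{0,1\}^D$. For a variable group, the list consists of the assignments of its variables, written in the slot of its color and padded with zeros. For a clause group, it consists of the sums of one element from the list of each adjacent group, for which the corresponding assignment satisfies all the clauses of the group. Let $HT=0$ express that each clause row of $T\in\FF^{N\times D}$ is the sum of the adjacent variable rows. The summands occupy distinct slots. Hence satisfying assignments are in bijection with the matrices $T$ such that $HT=0$ and $T_i\in\Omega_i$ for all~$i$.

\step We now choose the blocks. Treat separately each list $\Omega$, shared by $N_\Omega$ positions say. Draw integers $n_\omega\in\{0,\ldots,N\}$ uniformly for $\omega\in\Omega$, and fail unless their sum is $N_\Omega$. Put $\Omega^s=\{\omega:n_\omega\geq s\}$ for $s\geq1$. Partition the $N_\Omega$ positions uniformly at random into blocks $J_s$ with $|J_s|=|\Omega^s|$, and let the rows of $\Psi$ indexed by $J_s$ enumerate $\Omega^s$.

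The rows of $\Psi$ within a block are distinct, so that $\pi\mapsto\Psi_\pi$ injects the solutions into the satisfying assignments.

\step Let $T$ encode the unique satisfying assignment. With probability $(N+1)^{-O_D(1)}$, every $n_\omega$ is the number of positions with list $\Omega$ at which $T_i=\omega$. Suppose that this happens. The rows of $T$ enumerate $\Omega^s$ on every $J_s$ with probability
\[
\frac{\prod_\omega n_\omega!\;\prod_s|\Omega^s|!}{N_\Omega!}.
\]
Order the multiplicities as $n_1\geq n_2\geq\cdots$. The numerator is then the product of the numbers $is$ over the $N_\Omega$ pairs $(i,s)$ with $1\leq s\leq n_i$. For $\xi>0$, at most $\sum_{i\leq|\Omega|}\xi/i\leq(1+D)\xi$ of these numbers are at most $\xi$. Thus the $m$-th smallest is at least $m/(1+D)$, and the probability is at least $(1+D)^{-N_\Omega}$. We conclude by multiplying over the lists.
\end{proof}

\subsection{Solutions as minimizers of a dimension}
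\label{ss:rank}

Given an instance, choose a surjective linear map $R:\FF^N\to\FF^r$ whose kernel is the row space of $H$. Put $Y=\FF^r\times\FF^D$, and define
\[
L_\pi=\{(u,v)\in\FF^N\times\FF^N: v_{\pi(i)}=u_i\text{ for all } i\},
\qquad
G(u,v)=(Ru,\Psi^\top v)\in Y .
\]
On $L_\pi$, we have $\Psi^\top v=\Psi_\pi^\top u$. Therefore
\begin{equation}
\dim G(L_\pi)=r+\operatorname{rank}(H\Psi_\pi).
\label{eq:rank}
\end{equation}
This dimension is $r$ when $\pi$ is a solution, and at least $r+1$ otherwise.

\section{Sparse parts of invariant functions}
\label{sec:selfdual}

We recall three known theorems in~\S\ref{ss:tools}. In~\S\ref{ss:uncertainty}, we define a space of invariant functions and prove uncertainty inequalities. In~\S\ref{ss:structure}, we describe the small sets on which such a function can have substantial mass.

In the whole section, we fix $\theta\in(0,1)$, we put $\delta=\theta/110$, and $p$ is a prime with $p\geq1/\delta$ and $p\equiv3\pmod4$. The constants in $O(\cdot)$ depend only on $p$. In particular, they do not depend on the instance, nor on the integer $j$ introduced below.

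\subsection{Background on additive combinatorics}
\label{ss:tools}

\begin{itemize}
\item[(F1)] Let $M\geq2$. If a nonempty set $X\subset\FF^n$ contains at least $|X|^3/M$ quadruples with $x_1+x_2=x_3+x_4$, then there is a subspace $U$, with $|U|\leq|X|$, one of whose cosets contains at least $M^{-O(1)}|X|$ points of $X$. This is the Balog--Szemer\'edi--Gowers theorem~\cite[\S2.5]{TV}, followed by the polynomial Freiman--Ruzsa theorem of Gowers, Green, Manners and Tao~\cite{GGMT}.

\item[(F2)] If an $\FF$-bilinear map $\beta$ on $U\times U$ vanishes on a proportion at least $p^{-s}$ of the pairs, then $U$ has a subspace $U'$ of codimension $O(s)$ such that $\beta(U'\times U')$ spans a space of dimension $O(s)$. This is the linear bound on the slice rank of a 3-tensor by its analytic rank~\cite{CM,AKZ}.

\item[(F3)] Let $U\subset\FF^n$ be a subspace, and let $U\circ U$ be the span of the entrywise products of its elements. The support of $U$ can be partitioned into at least $2\dim U-\dim(U\circ U)$ nonempty cells $J$ such that $z_J\in U\circ U$ whenever $z\in U\circ U$. This is Kneser's theorem for codes, due to Mirandola and Z\'emor~\cite{MZ}.
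\end{itemize}

\subsection{Definitions and uncertainty inequalities}
\label{ss:uncertainty}

Fix a permuted kernel instance and an integer $j\geq1$. Let $E=\FF^{2N\times j}$ and $h=p^{Nj}$, so that $|E|=h^2$. We write $a\in E$ as $a=(u,v)$ with $u,v\in\FF^{N\times j}$, and we denote its columns by $a^1,\ldots,a^j$. We call $a$ \emph{vertical} if $u=0$. We equip $E$ with the forms
\[
B(a,a')=\sum_{i,e}\bigl(u_{ie}u'_{ie}-v_{ie}v'_{ie}\bigr),
\qquad Q(a)=B(a,a).
\]
Orthogonality in $E$ refers to $B$. Let $\Lambda_\pi\subset E$ be the space of matrices with all columns in $L_\pi$. It has $h$ elements, equals $\Lambda_\pi^\perp$, and is closed under $\circ$. Put $Z=\bigcup_{\pi\in\Pi}\Lambda_\pi$. A matrix belongs to $Z$ exactly when, in each block, $u$ and $v$ have the same multiset of rows.

Let $K$ be the operator on $\RR^E$ with the rational entries
\begin{equation}
K(a,a')=\frac1p\one_{\{a=a'\}}+\frac1h\Bigl(\one_{\{Q(a-a')=0\}}-\frac1p\Bigr).
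\label{eq:K}
\end{equation}

\begin{lemma}
\label{le:uncertainty}
The operator $K$ is an orthogonal projection, and it fixes every $\one_{\Lambda_\pi}$. Moreover:
\begin{enumerate}
\item If $Kg=g$ and $T\subset E$ is covered by $n$ cosets of a subspace $U$, then
\[
\norm{g_T}^2\leq\Bigl(\frac1p+\frac nh\sqrt{|U|\,|U\cap U^\perp|}\Bigr)\norm{g}^2 .
\]
\item If $g\in\RR^{E^m}$ is fixed by $K$ in each variable, and $T\subset E^m$ has at most $(\delta h)^m$ points, then $\norm{g_T}^2\leq2m\delta\norm{g}^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\chi$ be a nontrivial additive character of $\FF$. For $\lambda\neq0$, the Gauss sums in $u$ and in $v$ are conjugate, so that $\sum_\xi\chi(\lambda Q(\xi))=h$. Completing the square gives
\[
h^{-2}\sum_{\xi\in E}\chi\bigl(\lambda Q(\xi)+B(\xi,z)\bigr)=h^{-1}\chi\bigl(-Q(z)/(4\lambda)\bigr).
\]
Averaging over all $\lambda\in\FF$, we see that $K$ multiplies the Fourier transform by the indicator of $\{Q=0\}$. Hence it is an orthogonal projection. It fixes $\one_{\Lambda_\pi}$, whose Fourier transform is supported by $\Lambda_\pi$.

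\step We have $K=\frac1p(I+\sum_{\lambda\neq0}K_\lambda)$, where $K_\lambda(a,a')=h^{-1}\chi(\lambda Q(a-a'))$. Up to unitary diagonal factors, the submatrix of $K_\lambda$ between two cosets of $U$ is $\bigl(h^{-1}\chi(-2\lambda B(z,z'))\bigr)_{z,z'\in U}$. The product of this matrix with its adjoint has entries $h^{-2}|U|\one_{\{z-z'\in U^\perp\}}$. Its operator norm is therefore $h^{-1}\sqrt{|U||U\cap U^\perp|}$. Item~1 follows, since $\norm{g_T}^2\leq\norm{\one_TK\one_T}_{\mathrm{op}}\norm{g}^2$.

\step For $m=1$, Item~2 is Item~1 with $U=\{0\}$. For $m>1$, consider the fibers obtained by fixing the last $m-1$ variables. Those that contain at most $\delta h$ points of $T$ contribute at most $2\delta\norm{g}^2$ in total. There are at most $(\delta h)^{m-1}$ other fibers. We bound their contribution by induction, for each value of the first variable.
\end{proof}

By fixing some variables, Item~2 also bounds the mass of events that involve only the remaining ones.

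\begin{definition}
Let $\Gamma$ be the group of bijections of $E^3$ generated by the permutations of the three components and by the maps
\[
(a,b,c)\mapsto(a+b,b,c),\qquad
(a,b,c)\mapsto(a+b\circ c,b,c),\qquad
(a,b,c)\mapsto(aP,bP,cP),
\]
where $P\in\mathrm{GL}_j(\FF)$. We denote by $\mathcal W$ the space of $\Gamma$-invariant real functions on $E^3$ that vanish outside $Z^3$ and are fixed by $K$ in each variable.
\end{definition}

The indicator of $\Lambda_\pi^3$ belongs to $\mathcal W$ for every $\pi\in\Pi$.

\subsection{Structure of the sparse parts}
\label{ss:structure}

In this subsection, $g\in\mathcal W$ is a unit vector, and $S$ is a $\Gamma$-invariant subset of its support. We put
\[
M=\max\{2,\,|S|/h^3\},
\qquad
\nu(T)=\norm{g_{T\cap S}}^2\quad\text{for } T\subset E^3 .
\]
The measure $\nu$ is $\Gamma$-invariant. Consequently, the six quantities
\begin{equation}
a,\quad b,\quad c,\quad a+b,\quad a+c,\quad a+b\circ c
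\label{eq:six}
\end{equation}
have the same distribution under $\nu$.

\begin{lemma}
\label{le:cover}
There are a $\mathrm{GL}_j(\FF)$-invariant set $X\subset E$ with $|X|\leq M^{O(1)}h$, and disjoint subsets $X_1,\ldots,X_n$ of $X$ with $n\leq M^{O(1)}$, such that
\[
\nu\{a\notin X_1\cup\cdots\cup X_n\}\leq16\delta ,
\]
and such that each $X_i$ lies in a coset of a subspace $U_i$ with $M^{-O(1)}h\leq|U_i|\leq M^{O(1)}h$.
\end{lemma}

\begin{proof}
Let $X$ be the set of those $a$ for which $(a,b,c)\in S$ for more than $(\delta h)^2$ pairs $(b,c)$. It is invariant, and $|X|\leq Mh/\delta^2$. Item~2 of Lemma~\ref{le:uncertainty}, applied for each fixed $a$, gives $\nu\{a\notin X\}\leq4\delta$.

Let $X'$ be the part of $X$ not yet covered, and suppose that $\nu\{a\in X'\}>12\delta$. The event $\{a\in X',\ b\in X,\ a+b\in X\}$ then has mass larger than $4\delta$, so that it involves more than $(\delta h)^2$ pairs $(a,b)$.

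Write $\mathcal E(X',X)$ for the number of solutions of $a+b=a'+b'$ with $a,a'\in X'$ and $b,b'\in X$. Two applications of the Cauchy--Schwarz inequality give
\[
\mathcal E(X',X)\geq(\delta h)^4/|X|,
\qquad
\mathcal E(X',X')\geq\mathcal E(X',X)^2/|X|^3\geq M^{-O(1)}h^3 .
\]
By (F1), at least $M^{-O(1)}h$ points of $X'$ lie in a coset of a subspace of size at most $|X|$. We take them as the next set $X_i$. The process stops after $M^{O(1)}$ steps.
\end{proof}

For $T\subset E^3$, let $a(T)\subset E$ be the set of first components of its elements, and let $u(T)\subset\FF^{N\times j}$ be the set of $u$-parts of the elements of $a(T)$. Our first structural result holds however large $M$ is.

\begin{proposition}
\label{pr:spread}
There is a constant $c_p$, depending only on $p$, such that $|u(T)|\geq M^{-c_p}h$ for every $T\subset S$ with $\nu(T)\geq\theta$.
\end{proposition}

\begin{proof}
The \emph{type} of a point of $S$ is the list $(i_1,\ldots,i_6)$ of the indices of the sets $X_i$ that contain the six quantities~\eqref{eq:six}. It is defined outside a set of mass at most $96\delta$. A type is \emph{rich} if it is shared by more than $(\delta h)^3/n^6$ points of $S$. The other types have total mass at most $6\delta$, by Lemma~\ref{le:uncertainty}.

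\step We show that the six subspaces of a rich type nearly coincide. Its points form a subset of density $M^{-O(1)}$ in a product of cosets of $U_{i_1}$, $U_{i_2}$ and $U_{i_3}$. For some fixed $(b,c)$, the component $a$ therefore takes $M^{-O(1)}h$ values, and these lie in one coset of $U_{i_1}\cap U_{i_4}\cap U_{i_5}\cap U_{i_6}$. In the same way, $U_{i_2}\cap U_{i_4}$ and $U_{i_3}\cap U_{i_5}$ have at least $M^{-O(1)}h$ elements. Hence
\[
U=U_{i_1}\cap\cdots\cap U_{i_6}
\]
has index $M^{O(1)}$ in each of the six subspaces.

\step We show that $U$ is nearly closed under products. By the pigeonhole principle, we can fix the cosets of $U$ that contain $a$, $b$, $c$ and $a+b\circ c$, while keeping $M^{-O(1)}h^3$ points. Then $b\circ c$ lies in a fixed coset of $U$ for a proportion $M^{-O(1)}$ of the pairs $(b,c)$ in a product of two cosets. By Cauchy--Schwarz, this holds simultaneously for $(b,c)$, $(b,c')$, $(b',c)$ and $(b',c')$ for a proportion $M^{-O(1)}$ of the quadruples. For these, $(b-b')\circ(c-c')\in U$.

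We apply (F2) to the product map $U\times U\to E/U$. We obtain a subspace $U'\subset U$ of codimension $O(\log M)$ such that
\begin{equation}
\dim(U'\circ U')\leq Nj+O(\log M).
\label{eq:square}
\end{equation}

\step We discard the types that are far from isotropic. Fix $(b,c)$ with $b\in X_i$. By the first step, the values of $a$ for which $(a,b,c)$ has a rich type are covered by $M^{O(1)}$ cosets of $U_i$. By Item~1 of Lemma~\ref{le:uncertainty}, they carry a mass of at most
\[
\Bigl(\frac1p+M^{O(1)}\sqrt{|U_i\cap U_i^\perp|/h}\Bigr)\norm{g(\cdot,b,c)}^2 .
\]
Call a rich type \emph{good} if $|U_{i_2}\cap U_{i_2}^\perp|\geq M^{-c'}h$. If the constant $c'=c'(p)$ is large enough, the rich types that are not good have total mass at most $2\delta$.

\step We show that, for a good type, $U_{i_1}$ contains at most $M^{O(1)}$ vertical vectors. Put $U_0=U'\cap U_{i_2}^\perp$. This subspace has index $M^{O(1)}$ in $U_{i_1}$, and $B$ vanishes on $U_0\times U_0$. By~\eqref{eq:square}, there is $s=O(\log M)$ such that $\dim U_0\geq Nj-s$ and $\dim(U_0\circ U_0)\leq Nj+s$. Thus (F3) provides at least $Nj-3s$ cells.

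The linear form $\sum u_{ie}-\sum v_{ie}$ vanishes on $U_0\circ U_0$. Hence $Q(z_J)=0$ for every $z\in U_0$ and every cell $J$. In particular, no cell is a singleton. As there are $2Nj$ coordinates, all but at most $18s$ of them lie in cells of size two. Since $-1$ is not a square in $\FF$, a vertical vector of $U_0$ vanishes on each such cell. So $U_0$ has at most $p^{18s}$ vertical vectors, which proves the claim.

\step The points of $T$ that have a good type have mass at least $\theta-104\delta>2\delta$. On these points, $a$ takes more than $\delta h$ values, by Lemma~\ref{le:uncertainty}. At least $\delta h/n$ of these values lie in one set $X_{i_1}$. On this set, the map $a\mapsto u$ is at most $M^{O(1)}$-to-one, and the result follows.
\end{proof}

When $M$ is bounded and $j$ is large, we can identify a permutation exactly.

\begin{proposition}
\label{pr:exact}
For every $M_0$, there are $\eta>0$ and $j_0$, depending only on $p$ and $M_0$, with the following property. If $M\leq M_0$, $j\geq j_0$, and $T\subset S$ satisfies $\nu(T)\geq\theta$, then $|a(T)\cap\Lambda_\pi|\geq\eta h$ for some $\pi\in\Pi$.
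\end{proposition}

\begin{proof}
In this proof, constants depend only on $p$ and $M_0$, and $q=p^j$ is assumed to be large in terms of them. We identify $\FF^j$ with $\FF_q$, hence $E$ with $\FF_q^{2N}$. The set $X$ is then invariant under $\FF_q^*$.

By Lemmas~\ref{le:uncertainty} and~\ref{le:cover}, some set $X'=a(T)\cap X_i$ has at least $\delta h/n$ elements. Put $U=U_i$. The sizes of $X'$, $X$ and $U$ are all within constant factors of~$h$.

\step We replace $U$ by an $\FF_q$-subspace. The dilates of $X'$ lie in $X$. By Cauchy--Schwarz, the mean of $|X'\cap\lambda X'|$ over $\lambda\in\FF_q^*$ is therefore at least $|X'|^2/|X|$. As $|X'\cap\lambda X'|\leq|U\cap\lambda U|$, there is a constant $\tau>0$ such that $\lambda z\in U$ for a proportion at least $2\tau$ of the pairs $(\lambda,z)\in\FF_q^*\times U$.

For $z\in U$, let $I_z=\{\lambda\in\FF_q:\lambda z\in U\}$, which is an $\FF$-subspace. By averaging, at least $\tau|U|$ vectors $z\in U$ satisfy $|I_z|\geq\tau q$, and at least $\tau(q-1)$ scalars $\mu\in\FF_q^*$ satisfy $|U\cap\mu U|\geq\tau|U|$.

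For such a vector $z$, the annihilator of $I_z$ under the trace form has at most $1/\tau$ elements. If $I_z+\mu I_z\neq\FF_q$, then $\mu$ is a ratio of two nonzero elements of this annihilator, which leaves at most $\tau^{-2}$ possibilities. As $q$ is large, one of the above scalars $\mu$ thus satisfies $I_z+\mu I_z=\FF_q$ for at least $\tau|U|/2$ vectors $z\in U$. For each of them, $\FF_qz\subset U+\mu U$. Their $\FF_q$-span $\widehat U$ therefore satisfies
\[
|\widehat U|\leq|U|/\tau,
\qquad
|\widehat U\cap U|\geq\tau|U|/2 .
\]
The size of $\widehat U$ is a power of $q$ within constant factors of $h=q^N$. Hence $\dim_{\FF_q}\widehat U=N$.

\step Some coset of $\widehat U$ contains at least $\tau|X'|/2\geq\eta h$ points of $X'$, for a constant $\eta>0$. This coset is $\widehat U$ itself. Otherwise, its $q-1$ dilates would be disjoint and would each contain $\eta h$ points of $X$, which is impossible for large $q$.

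\step We identify $\widehat U$. For each block $J$ and each $e\in\{1,2,3\}$, the form $\sum_{i\in J}(u_i^e-v_i^e)$, with powers taken in $\FF_q$, vanishes on $Z\supset X'$. A nonzero polynomial of degree at most~$3$ vanishes on a proportion at most $3/q<\eta$ of a vector space. So these forms vanish identically on $\widehat U$.

For the $\FF_q$-bilinear form $\sum_i(u_iu_i'-v_iv_i')$, the case $e=2$ shows that $\widehat U$ is its own orthogonal. The case $e=1$ then shows that $(\one_J,\one_J)\in\widehat U$ for every block. The case $e=3$, after polarization, shows that $\widehat U$ is closed under the entrywise product of $\FF_q^{2N}$.

Thus $\widehat U$ is a unital subalgebra of dimension $N$. It consists of the vectors that are constant on the cells of a partition of the $2N$ coordinates into $N$ cells, each of which belongs to a single block. The indicator of each cell is isotropic. Hence no cell is a singleton, all cells are pairs, and each pair has one $u$-coordinate and one $v$-coordinate. This means that $\widehat U=\Lambda_\pi$ for some $\pi\in\Pi$.
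\end{proof}

\section{Subspaces that isolate a sparse vector}
\label{sec:construction}

We define the subspace in~\S\ref{ss:V}, bound its top-$k$ norms in~\S\ref{ss:topk}, and deduce Theorem~\ref{th:isolate} in~\S\ref{ss:end}.

\subsection{Definition of the subspace}
\label{ss:V}

The coordinates are indexed by $E^3\times Y$, so that $d=p^{6Nj+r+D}$. Consider the involution
\[
\sigma(a,b,c,y)=(-a,-b,-c,\;y+Ga^1).
\]

\begin{definition}
We denote by $V$ the space of real functions $f$ on $E^3\times Y$ such that $f\circ\sigma=f$, where $\circ$ stands here for composition, and such that
\[
f(\cdot,y)\in\mathcal W,
\qquad
f(\cdot,\lambda y)=f(\cdot,y)
\qquad\text{for all } y\in Y,\ \lambda\in\FF^* .
\]
\end{definition}

These conditions are explicit rational linear equations. For fixed $p$ and $j$, a basis of $V$ can be computed from the instance in time polynomial in $d$.

Suppose that the instance has exactly one solution $\pi_*$. Put $\Lambda_*=\Lambda_{\pi_*}$ and $Y_*=G(L_{\pi_*})$, and let $x$ be the indicator of $\Lambda_*^3\times Y_*$. Then $x\in V$. By~\eqref{eq:rank}, its sparsity is
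\[
k=h^3p^r ,
\]
which is known without knowing $\pi_*$. The permutation $\pi_*$ can be read from the support of~$x$.

\subsection{Top-$k$ norms on the subspace}
\label{ss:topk}

\begin{proposition}
\label{pr:isolate}
For every integer $C\geq1$ and every $\varepsilon\in(0,1)$, there are a prime $p$ and an integer $j$ such that, for every permuted kernel instance over $\FF_p$ with exactly one solution, $V$ $(C,\varepsilon)$-isolates $x$.
\end{proposition}

\begin{proof}
We put
\[
\theta=\varepsilon^2/96,\qquad
\delta=\theta/110,\qquad
C_1=C/(4\theta),\qquad
M_0=\bigl(2^{1/\theta}C_1\bigr)^2 .
\]
We choose a prime $p\equiv3\pmod4$, with $p\geq1/\delta$, such that
\begin{equation}
p>2^{1+1/\theta}C_1\delta^{-3},
\qquad
\frac8{\sqrt p}+\sqrt{\frac C{p-1}}\leq\frac\varepsilon2 .
\label{eq:p}
\end{equation}
Propositions~\ref{pr:spread} and~\ref{pr:exact} provide $c_p$, $\eta$ and $j_0$. We choose $j\geq j_0$ such that $\theta j\geq2c_p$ and $\eta^{1/(\theta j)}\geq1/2$.

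We will use the following counting bound. If a subset of a finite set has density $\rho$, then
\begin{equation}
\text{the proportion of $j$-tuples with at least $\theta j$ entries in it is at most } 2^j\rho^{\theta j}.
\label{eq:count}
\end{equation}

Let $f\in V$ be a unit vector orthogonal to $x$, and let $S_0$ be a set of at most $Ck$ coordinates. The \emph{mass} of a set is the sum of $f^2$ over it. Let
\[
S=\{f^2>4\theta/(Ck)\},
\qquad
S'=S\cap\{a\notin\Lambda_*\}.
\]
Then $|S|\leq C_1k$, and $S_0\setminus S$ has mass at most $4\theta$. A subscript $y$ denotes the fiber of a set above $y\in Y$. Each $S_y$ is $\Gamma$-invariant, and $S'$ is invariant under $\sigma$ and under $\mathrm{GL}_j(\FF)$.

In the first three steps, we suppose that $S'$ has mass larger than $4\theta$, and we derive a contradiction.

\step We select a fiber that has many neighbors at least as large as itself. Let $S''$ be the set of points of $S'$ at which $|S_{y+Ga^1}|\geq|S_y|$. As $\sigma$ is an involution, $S'=S''\cup\sigma(S'')$, so that $S''$ has mass larger than $2\theta$. Hence there is $y$ such that $g=f(\cdot,y)/\norm{f(\cdot,y)}$ is defined and $\norm{g_{S''_y}}^2>2\theta$. We use the notation $\nu$ and $M$ of~\S\ref{ss:structure} for $g$ and $S_y$.

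Let $Y_0=\{Ga^1:(a,b,c)\in S''_y\}$. The fibers of $S$ above $y+Y_0$ all have at least $|S_y|$ points. Together with Lemma~\ref{le:uncertainty}, this gives
\begin{equation}
|Y_0|\,|S_y|\leq C_1h^3p^r,
\qquad
|S_y|\geq(\delta h)^3 .
\label{eq:fibers}
\end{equation}
By symmetry between the columns, $\nu(S'_y\cap\{Ga^e\in Y_0\})>2\theta$ for every $e\leq j$. Therefore the set
\[
T=\{(a,b,c)\in S'_y: Ga^e\in Y_0\text{ for at least $\theta j$ indices } e\}
\]
satisfies $\nu(T)\geq\theta$.

\step We show that $M\leq M_0$. Each matrix of $u(T)$ has at least $\theta j$ columns that $R$ maps into the projection of $Y_0$ on $\FF^r$. As $R$ is onto, such columns form a subset of $\FF^N$ of density at most $|Y_0|/p^r$. Proposition~\ref{pr:spread} and~\eqref{eq:count} give $M^{-c_p}\leq2^j(|Y_0|/p^r)^{\theta j}$, whence
\[
|Y_0|\geq2^{-1/\theta}M^{-1/2}p^r .
\]
If $M>2$, then $|S_y|=Mh^3$, and~\eqref{eq:fibers} yields $M^{1/2}\leq2^{1/\theta}C_1$. In all cases, $M\leq M_0$.

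\step We reach the contradiction. By Proposition~\ref{pr:exact}, we have $|a(T)\cap\Lambda_\pi|\geq\eta h$ for some $\pi\in\Pi$. Since $a(T)$ is disjoint from $\Lambda_*$, the permutation $\pi$ is not the solution, and $|G(L_\pi)|\geq p^{r+1}$ by~\eqref{eq:rank}. The vectors of $L_\pi$ that $G$ maps into $Y_0$ thus have density at most $|Y_0|/p^{r+1}$. Now~\eqref{eq:count} gives $\eta\leq2^j(|Y_0|/p^{r+1})^{\theta j}$, whence
\[
|Y_0|\geq2^{-1-1/\theta}p^{r+1}.
\]
This is incompatible with~\eqref{eq:fibers} and~\eqref{eq:p}.

It follows that $S_0\cap\{a\notin\Lambda_*\}$ has mass at most $8\theta$. As $f$ is symmetric in $a,b,c$ and $S_0$ is arbitrary, the same bound holds for $b$ and for $c$. Therefore
\begin{equation}
\norm{f_{S_0\setminus(\Lambda_*^3\times Y)}}\leq\sqrt{24\theta}=\varepsilon/2 .
\label{eq:outside}
\end{equation}

\step It remains to treat the restriction $f_*$ of $f$ to $\Lambda_*^3\times Y$. Consider $g\in\RR^E$ with $Kg=g$. Let $z$ be equal to $g$ minus its mean on $\Lambda_*$, and to $0$ outside $\Lambda_*$. By~\eqref{eq:K}, $\scal{z}{Kz}=\norm{z}^2/p$. Hence $\norm{z}^2=\scal{Kz}{g}\leq\norm{z}\norm{g}/\sqrt p$.

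Let $\varphi(y)$ be the mean of $f(\cdot,y)$ on $\Lambda_*^3$, and view $\varphi$ as a function on $\Lambda_*^3\times Y$. Applying the previous bound in each of the three variables, we obtain $\norm{f_*-\varphi}\leq3/\sqrt p$.

Let $\bar\varphi$ be the average of $\varphi$ over the cosets of $Y_*$. When $a$ is uniform on $\Lambda_*$, the vector $Ga^1$ is uniform on $Y_*$. Since $f_*$ is $\sigma$-invariant, we get
\[
\sqrt2\,\norm{\varphi-\bar\varphi}=\norm{\varphi-\varphi(\sigma\,\cdot)}\leq6/\sqrt p,
\qquad\text{hence}\qquad
\norm{f_*-\bar\varphi}\leq8/\sqrt p .
\]
The function $\bar\varphi$ has norm at most $1$, and it vanishes for $y\in Y_*$ because $\scal{f}{x}=0$. It is constant on the cosets of $Y_*$ and invariant under $y\mapsto\lambda y$. So each of its nonzero values is taken at least $(p-1)k$ times, and $\bar\varphi^2\leq1/((p-1)k)$. Consequently,
\[
\norm{f_{S_0\cap(\Lambda_*^3\times Y)}}\leq\frac8{\sqrt p}+\sqrt{\frac C{p-1}}\leq\frac\varepsilon2 .
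\]
With~\eqref{eq:outside}, this gives $\norm{f_{S_0}}\leq\varepsilon$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:isolate}}
\label{ss:end}

We use two standard results. By the isolation theorem of~\cite{CIKP}, rETH fails if, for every $s>0$, satisfiability of 3-CNF formulas with at most one satisfying assignment can be decided in randomized time $O(2^{sn})$. By the sparsification lemma~\cite{IPZ}, for every $s>0$ there is $\Delta$ such that any 3-CNF formula can be rewritten, in time $2^{sn}n^{O(1)}$, as a disjunction of at most $2^{sn}$ 3-CNF formulas on the same variables, in which each variable occurs in at most $\Delta$ clauses.

Suppose that the algorithm excluded by Theorem~\ref{th:isolate} exists. Take $p$ and $j$ from Proposition~\ref{pr:isolate}. Fix $s>0$, take the corresponding $\Delta$, and let $W$ be an integer to be chosen last.

Given a formula with at most one satisfying assignment, we sparsify it. Each resulting formula also has at most one satisfying assignment. For each of them, we perform the following trial. We apply Proposition~\ref{pr:pk}, compute $V$ and $k$, and run the algorithm within its polynomial time bound. We then try to read a permutation and an assignment from the output, and we accept only if this assignment satisfies the formula.

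An unsatisfiable formula is never accepted. By Propositions~\ref{pr:pk} and~\ref{pr:isolate}, a satisfiable one is accepted with probability at least $2/3$ after $(N+1)^{O_D(1)}(1+D)^N$ trials. Each trial takes time polynomial in $n$ and in $d\leq p^{(6j+1)N+D}$.

Recall that $N\leq(1+\Delta)n/W+2$ and $D=3\Delta W^3$, and that $p$, $j$ and $\Delta$ do not depend on $W$. For $W$ large enough, the total time is therefore $O(2^{2sn})$. As $s$ is arbitrary, this contradicts rETH. \qed

\section{Conclusion}

Differences of norms describe sparsity exactly, and a global minimization of such a difference recovers a $k$-sparse vector as soon as $\rho_-(2k)>0$. We have determined, under rETH, how much of this advantage survives in polynomial time. For worst-case guarantees in terms of $\rho_+((t-1)k)/\rho_-(tk)$, with $t\geq2$ an integer, the constant reached by the $\ell_1$ norm cannot be improved. Table~\ref{tab:results} collects the bounds.

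\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{||c||c|c||}
\hline\hline
promised upper bound on & $\ell_1$ succeeds below & intractable above (under rETH)\\
\hline\hline
$\rho_+(k)/\rho_-(2k)$ & $5$ & $5$\\
\hline
$\rho_+((t-1)k)/\rho_-(tk)$ & $4t-3$ & $4t-3$\\
\hline
$\delta_{2k}$ & $0.7071\ldots$ \cite{CZ} & $0.7445\ldots$\\
\hline
$\delta_{tk}$ & $m_t$ \cite{CZ} & $(1+m_t)/(3-m_t)$\\
\hline\hline
\end{tabular}
\caption{Worst-case noiseless recovery, for integers $t\geq2$, with $m_t=\sqrt{1-1/t}$.}
\label{tab:results}
\end{table}

Our results leave open the boundary value $\kappa=4t-3$, as well as the exact threshold for the restricted isometry constant. They do not apply to particular ensembles, such as Gaussian or purposely designed matrices, for which other methods may do better than $\ell_1$ minimization.

\end{document}
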